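# Strong Substitutes: A Single Linear Program for Competitive Equilibrium Prices, and Bounds on Its Size

Claude

*Autonomous unpublished manuscript*

**Abstract** Baldwin, Bichler, Fichtl and Klemperer proved that equilibrium prices in the Strong Substitutes Product-Mix Auction can be found by minimizing the difference of two linear programs, which is a non-convex problem. We replace this difference by one explicit linear program whose shadow prices are exactly the equilibrium prices. For a valid set of $m$ bids on $n$ goods, $k\ge1$ of them negative, the program has size $m\,(n+k)^{O(k^{1/3})}$. A simpler version keeps the variables of the usual allocation program and adds at most $n(n+1)2^k$ inequalities. We also prove that the exponent $1/3$ is optimal among linear programs in which bid weights and supply enter only through the right-hand side, and affinely.

**Keywords** Competitive equilibrium · Strong substitutes · Product-Mix auction · Negative bids · Linear programming · Extended formulations

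## 1 Introduction

This paper shows that, when strong-substitutes preferences are given by valid positive and negative product-mix bids, the competitive equilibrium prices are the shadow prices of a single explicit linear program. We keep the objective and the resource constraints of the familiar program for positive bids. A negative bid cannot be required to receive non-negative quantities, so we impose such requirements on suitable *groups* of bids instead. The main question is how many groups are needed. The answer is governed by the cube root of the number of negative bids.

### 1.1 The Strong Substitutes Product-Mix Auction (SSPMA)

The SSPMA is due to Klemperer (2010). A bid states a value for each good and an integer weight. A positive bid asks for that many units of whichever good gives it the greatest surplus, provided the surplus is non-negative. A negative bid selects a good by the same rule, and cancels demand for it.

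With positive bids only, a transportation problem gives the maximum welfare, and its dual gives the equilibrium prices. Baldwin, Bichler, Fichtl and Klemperer (2021), henceforth BBFK, extend this approach to negative bids. Their Theorem 1 states that the value of a supply $\mathbf t$ is

$$v_{\mathcal B}(\mathbf t)=\min_{\mathbf s}\big(v_{\mathcal B_+}(\mathbf t+\mathbf s)-v_{|\mathcal B_-|}(\mathbf s)\big).\tag{1}$$

The two terms are the values of the transportation problems for the positive bids and for the negative bids with their signs reversed. The bundle $\mathbf s$ ranges over the supplies feasible in the second problem. For a minimizer $\mathbf s$, every shadow price vector of the first problem is an equilibrium price.

The function minimized in (1) need not be convex. It can be turned into one linear program by taking a copy of the first problem for every candidate $\mathbf s$. With $n$ goods and $k$ negative bids, BBFK's bound on the number of candidates is $\binom{n+k}{k}$. Moreover, one minimizer may reveal only some of the equilibrium prices.

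*Example 1.* Take the bids of BBFK's Figure 3: $\mathbf a=(2,2)$, $\mathbf b=(1,0)$ and $\mathbf c=(0,1)$ with weight $1$, and $\mathbf d=(1,1)$ with weight $-1$. Both $(\frac12,3)$ and $(\frac32,3)$ are equilibrium prices for $\mathbf t=(1,0)$. The positive bids demand only $(2,0)$ at the first price and only $(1,0)$ at the second. So no $\mathbf s$ yields both prices.

Other approaches do not give a small explicit program either. The program of Bikhchandani and Mamer (1997) has a variable for every bundle. Prices can be computed in polynomial time by steepest descent (Baldwin, Goldberg, Klemperer and Lock, 2019) or by cutting planes (Paes Leme and Wong, 2020), but these methods proceed by repeatedly querying utility or demand. Nor is there a general way to turn a difference of small programs into one small program: a Minkowski summand of a polytope with a compact description may have none itself (Hertrich and Loho, 2024; see also Black et al., 2026).

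### 1.2 Our Contribution

Our main result, Theorem 1, replaces (1) by a single linear program, for any valid set of $m$ bids. The optimal value is $v_{\mathcal B}(\mathbf t)$, and the set of shadow price vectors is the whole set of equilibrium prices. We give two versions.

The first has the usual allocation variables and at most $n(n+1)2^k$ new inequalities. It can be applied bidder by bidder. So it has polynomial size whenever each bidder's bids are valid and include only logarithmically many negative bids, however many bidders there are.

The second has size $m\,(n+k)^{O(k^{1/3})}$, compared with $O\big(mn\binom{n+k}{k}\big)$ for the program obtained from (1). When $n$ and $m$ are of order $k$, the bound falls from $2^{\Theta(k)}$ to $2^{O(k^{1/3}\log k)}$. The proof uses a result from voting theory, the existence of approximately stable committees (Jiang, Munagala and Wang, 2020).

Theorem 2 shows that $1/3$ cannot be replaced by a smaller constant, provided that weights and supply enter the program only through an affine right-hand side. Both of our programs have this form, as does the transportation problem. The proof follows an established route. It uses the factorization argument of Yannakakis (1991), and then a truncated planted distribution for random parity constraints, as in Brown-Cohen and Raghavendra (2019). Exponential lower bounds for constraint satisfaction problems, even against semidefinite programs, were recently obtained by Kothari and Lin (2026) and, through bounded independence, in arXiv:2612.35578. We claim no novelty for that type of bound. What Theorem 2 adds is the sharp exponent in the number of negative bids, and we prove the estimates it needs.

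These results concern the formulation of the pricing problem. We do not claim a better worst-case running time than the algorithms cited above.

### 1.3 Outline

Section 2 describes the bids and the consequence of validity that we use. Section 3 states the main theorem and constructs the two programs. Section 4 gives the lower bound, and Section 5 concludes. The Appendix contains the proofs.

## 2 The SSPMA Bid Language

### 2.1 Formal description

There are $n\ge1$ goods, indexed by $[n]=\{1,\dots,n\}$. We add a good $0$ that stands for rejection, and put $[n]_0=[n]\cup\{0\}$. A bid has a value vector $\mathbf b=(b_0,\dots,b_n)$ of non-negative integers with $b_0=0$, and a non-zero integer weight $w(\mathbf b)$. A price vector $\mathbf p\in\mathbb R^n$ is extended by $p_0=0$. The bid's surplus per unit is

$$\pi_{\mathbf b}(\mathbf p)=\max_{i\in[n]_0}(b_i-p_i).$$

The goods attaining this maximum are its *best* goods. We call $\mathbf p$ *generic* if, for each bid, the $n+1$ numbers $b_i-p_i$ are distinct.

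Let $\mathcal B$ be a multiset of $m$ bids. We write $\mathcal B_+$ and $\mathcal B_-$ for its positive and negative bids, $k$ for the number of negative bids, and $W$ for the total weight. The indirect utility is $u_{\mathcal B}=\sum_{\mathbf b\in\mathcal B}w(\mathbf b)\pi_{\mathbf b}$, and $\mathcal B$ is *valid* if $u_{\mathcal B}$ is convex. Let $\Delta_W=\{\mathbf t\in\mathbb Z^n_{\ge0}:\sum_i t_i\le W\}$. We use two known facts.

**(F1)** (Baldwin, Goldberg, Klemperer and Lock, 2019, Theorem 1.) The set $\mathcal B$ is valid if and only if, for all $\mathbf p$ and all distinct $i,j\in[n]_0$, the bids for which both $i$ and $j$ are best at $\mathbf p$ have non-negative total weight. In that case $u_{\mathcal B}$ is the indirect utility of a strong-substitutes valuation $v_{\mathcal B}$.

**(F2)** (See BBFK, Sections 2.1 and 3.) Let $\mathcal B$ be valid and $\mathbf t\in\Delta_W$. The Lyapunov function $L(\mathbf p)=u_{\mathcal B}(\mathbf p)+\langle\mathbf p,\mathbf t\rangle$ attains its minimum on $\mathbb R^n$, and this minimum is $v_{\mathcal B}(\mathbf t)$. The minimizers are the *equilibrium prices*, that is, the prices at which $\mathbf t$ is demanded.

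### 2.2 Demand for one good

Let $\mathbf 1$ be the all-ones vector and $\mathbf e^i$ the $i$-th unit vector, and let $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. For $j\in[n]_0$, the values and prices relative to good $j$ are

$$\mathbf b^j=\mathbf b-b_j\mathbf 1,\qquad \mathbf p^j=\mathbf p-p_j\mathbf 1 .$$

Good $j$ is best for $\mathbf b$ at $\mathbf p$ exactly when $\mathbf b^j\le\mathbf p^j$. For $\mathbf h\in[-\infty,\infty]^{n+1}$ define

$$G_j(\mathbf h)=\sum_{\mathbf b\in\mathcal B:\ \mathbf b^j\le\mathbf h}w(\mathbf b).$$

At a generic price, the demand for good $j$ is $G_j(\mathbf p^j)$. The substitutes property therefore takes the following form.

**Lemma 1** *If $\mathcal B$ is valid, then each $G_j$ is non-decreasing in every coordinate.*

The proof is in Appendix A.1.

## 3 The SSPMA Pricing Problem

Let $x_{\mathbf bj}$ be the quantity of good $j\in[n]_0$ given to bid $\mathbf b$. Let $P$ be a polyhedron in these variables, and possibly others, whose constraints include

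$$\sum_{j\in[n]_0}x_{\mathbf bj}=w(\mathbf b)\qquad\text{for all }\mathbf b\in\mathcal B.\tag{2}$$

We consider the program

$$\mathrm{LP}(P):\qquad\max\ \sum_{\mathbf b\in\mathcal B}\sum_{j\in[n]}b_jx_{\mathbf bj}\quad\text{subject to}\quad \mathbf x\in P,\quad \sum_{\mathbf b\in\mathcal B}x_{\mathbf bj}=t_j\ \ \text{for all }j\in[n].$$

A *shadow price vector* consists of the multipliers of the $n$ supply constraints in an optimal dual solution. We call $\mathrm{LP}(P)$ *exact* if, for every $\mathbf t\in\Delta_W$, its optimal value is $v_{\mathcal B}(\mathbf t)$ and its shadow price vectors are precisely the equilibrium prices for $\mathbf t$.

Without negative bids, (2) and $\mathbf x\ge\mathbf 0$ give an exact program. Our main theorem treats the general case.

**Theorem 1** *Let $\mathcal B$ be a valid set of $m$ bids on $n$ goods, of which $k\ge1$ are negative. For the polyhedra $P_1$ and $P_2$ of Sections 3.1 and 3.2, both $\mathrm{LP}(P_1)$ and $\mathrm{LP}(P_2)$ are exact. Moreover:*

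1. *$P_1$ has $(n+1)m$ variables. It is defined by (2), non-negativity for the positive bids, and at most $n(n+1)\min\{2^k,\binom{n+k}{k}\}$ further inequalities.*
2. *$P_2$ has $m\,(n+k)^{O(k^{1/3})}$ variables and constraints, and can be written down with that many arithmetic operations.*

*In both programs all constraint coefficients are $0$ or $\pm1$, and the weights and the supply occur only as right-hand sides.*

We prove Theorem 1 in Appendices A.2 and A.4.

The theorem also solves the minimization in (1). Let $\mathbf p$ be a shadow price vector, and let $\mathbf s$ be demanded at $\mathbf p$ by the negative bids with their signs reversed. Then $\mathbf s$ is a minimizer, because

$$v_{\mathcal B_+}(\mathbf t+\mathbf s)-v_{|\mathcal B_-|}(\mathbf s)\le u_{\mathcal B_+}(\mathbf p)+\langle\mathbf p,\mathbf t+\mathbf s\rangle-u_{|\mathcal B_-|}(\mathbf p)-\langle\mathbf p,\mathbf s\rangle=L(\mathbf p)=v_{\mathcal B}(\mathbf t).$$

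Exactness rests on a simple criterion. Define the *regret* of $\mathbf x$ at prices $\mathbf q$ by

$$\operatorname{Reg}(\mathbf x,\mathbf q)=\sum_{\mathbf b\in\mathcal B}\sum_{j\in[n]_0}x_{\mathbf bj}\big(\pi_{\mathbf b}(\mathbf q)-b_j+q_j\big).$$

**Lemma 2** *Let $\mathcal B$ be valid. Then $\mathrm{LP}(P)$ is exact if the following conditions hold.*

*(a) For every generic $\mathbf p$, some $\mathbf x\in P$ has $x_{\mathbf bj}=w(\mathbf b)$ when $j$ is best for $\mathbf b$ at $\mathbf p$, and $x_{\mathbf bj}=0$ otherwise.*

*(b) $\operatorname{Reg}(\mathbf x,\mathbf q)\ge0$ for all $\mathbf x\in P$ and $\mathbf q\in\mathbb R^n$.*

### 3.1 A program in the original variables

For a non-empty set $J\subseteq\mathcal B_-$, let $\mathbf z^j(J)=\bigvee_{\mathbf b\in J}\mathbf b^j$. These are the lowest relative prices at which $j$ is best for every bid in $J$.

The polyhedron $P_1$ is defined by (2), by $x_{\mathbf bj}\ge0$ for $\mathbf b\in\mathcal B_+$, and by

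$$\sum_{\mathbf b\in\mathcal B:\ \mathbf b^j\le\mathbf z,\ b^j_i=z_i}x_{\mathbf bj}\ \ge\ 0\tag{3}$$

for all distinct $i,j\in[n]_0$ and all $\mathbf z=\mathbf z^j(J)$. In words, the bids that are indifferent between their best goods $i$ and $j$ at these prices must together receive a non-negative quantity of $j$.

*Example 2.* For the bids of Example 1, (3) consists of six inequalities:

$$x_{\mathbf aj}+x_{\mathbf dj}\ge0\ \ (j=1,2),\qquad x_{\mathbf bj}+x_{\mathbf dj}\ge0\ \ (j=0,1),\qquad x_{\mathbf cj}+x_{\mathbf dj}\ge0\ \ (j=0,2).$$

The constraints can be generated separately for each bidder.

**Corollary 1** *Suppose $\mathcal B$ is partitioned into valid sets, which contain $k_1,k_2,\dots$ negative bids. Imposing (3) within each set gives an exact program with $(n+1)m$ variables and at most $n(n+1)\sum_\alpha2^{k_\alpha}$ inequalities of type (3). Its size is polynomial if every $k_\alpha$ is $O(\log(n+m))$.*

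### 3.2 A program of subexponential size

The second program also records what each bid would receive if it had to choose from a restricted menu of goods.

Let $d=\lceil k^{1/3}\rceil$. Call $\mathbf y\in[-\infty,\infty]^{n+1}$ *sparse* if at most $26d$ of its entries differ from $+\infty$. For such a vector and a good $i$, let $\ell_i(\mathbf y)$ be the $(d^2+1)$-th largest of the $k$ numbers

$$\min_{l\in[n]_0}(y_l+c_i-c_l),\qquad\mathbf c\in\mathcal B_-.\tag{4}$$

If $k\le d^2$, put $\ell_i(\mathbf y)=-\infty$. The number (4) is the highest price at which $\mathbf c$ would take good $i$ when its alternative is to buy at prices $\mathbf y$. So at most $d^2$ negative bids would take good $i$ at a price above $\ell_i(\mathbf y)$.

The *menus* of a bid $\mathbf b$ are the sets

$$E_{\mathbf bj}(\mathbf y)=\{j\}\cup\{i\in[n]_0:\ b^j_i>\ell_i(\mathbf y)\},\qquad j\in[n]_0,\ \mathbf y\text{ sparse}.$$

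The vector $\mathbf o=(-\infty,+\infty,\dots,+\infty)$ gives the full menu $[n]_0$. We introduce a variable $x_{\mathbf bjE}$ for each bid $\mathbf b$, each of its menus $E$, and each $j\in E$. The variable for the full menu is $x_{\mathbf bj}$. For sparse $\mathbf y$ and arbitrary $\mathbf h\in[-\infty,\infty]^{n+1}$, we abbreviate

$$X_j(\mathbf y;\mathbf h)=\sum_{\mathbf b\in\mathcal B:\ \mathbf b^j\le\mathbf h}x_{\mathbf bjE_{\mathbf bj}(\mathbf y)}.$$

Finally, let

$$\Theta=\{c_l-c_i+b_i-b_j:\ \mathbf b,\mathbf c\in\mathcal B_-,\ i,j,l\in[n]_0\}.$$

A *grid vector* is a sparse vector with entries in $\Theta\cup(\Theta-1)\cup\{\pm\infty\}$. The polyhedron $P_2$ is defined by

$$\sum_{j\in E}x_{\mathbf bjE}=w(\mathbf b),\tag{5}$$

$$x_{\mathbf bjE}\ge x_{\mathbf bjE'}\ge0\qquad(\mathbf b\in\mathcal B_+,\ j\in E\subseteq E'),\tag{6}$$

$$X_j(\mathbf y;\mathbf h)\ge X_j(\mathbf y;\mathbf h\wedge\mathbf y'),\tag{7}$$

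$$X_j(\mathbf y;\mathbf y)\ge X_j(\mathbf o;\mathbf y).\tag{8}$$

In (5) and (6), $E$ and $E'$ range over the menus of $\mathbf b$. In (7) and (8), $j$ ranges over $[n]_0$, and $\mathbf y,\mathbf y'$ range over the grid vectors. The vector $\mathbf h$ is either a grid vector or $\mathbf z^j(J)$ with $1\le|J|\le d$.

Constraints (7) say that certain groups of bids receive a non-negative quantity of good $j$. Constraints (8) say that certain groups take no less of good $j$ when other goods are withdrawn.

To see where the cube root comes from, regard the negative bids as voters, and the goods as candidates ranked by surplus. The following lemma is a form of the theorem of Jiang, Munagala and Wang (2020). Appendix A.3 gives their argument in this special case.

**Lemma 3** *Given $\nu$ bids, prices $\mathbf q$ and a real number $D>0$, there is a set $R$ of at most $24\nu/D$ goods with the following property. For each good $i$, at most $D$ of the bids satisfy $b_i-q_i>\max_{l\in R}(b_l-q_l)$. The maximum over the empty set is $-\infty$.*

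To certify that regret at $\mathbf q$ is non-negative, we first name $O(d)$ goods. By Lemma 3, we can do this so that each other good attracts at most $d^2$ negative bids away from them. For any one such good, naming at most $d$ further goods leaves at most $d$ of these bids that would switch to any given alternative. We then name those bids directly. Each stage uses $O(d)$ names, so $(n+k)^{O(d)}$ group constraints suffice for all price vectors at once.

## 4 A Lower Bound on the Size of the Program

A *pattern* is a finite list of value vectors, each marked as positive or negative. Repetitions are allowed, as they are in $\mathcal B$. An *input* for the pattern is a pair $(\mathbf w,\mathbf t)$, where $\mathbf w$ is a vector of integer weights that have the marked signs and make the bids valid, and $\mathbf t\in\Delta_W$.

**Definition 1** A *linear formulation* of a pattern consists of a matrix $A$, a vector $\mathbf f$ and an affine map $\beta$ such that, for every input,

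$$v_{\mathcal B}(\mathbf t)=\max\{\langle\mathbf f,\mathbf x\rangle:\ A\mathbf x\le\beta(\mathbf w,\mathbf t)\}.$$

Its *size* is the number of rows of $A$.

The data $A,\mathbf f,\beta$ may depend on the pattern in any way. Nothing is required for invalid weights, so the program need not recognize validity. Both programs of Theorem 1 are linear formulations once each equation is written as two inequalities.

**Theorem 2** *There is a constant $C$ such that the following holds for all sufficiently large $k$. Some pattern with at most $k^{1/3}$ goods, at most $k$ positive bids, at most $k$ negative bids and all values in $\{0,1\}$ has no linear formulation of size less than*

$$\exp\Big(k^{1/3}\,2^{-C\sqrt{\log k}}\Big).$$

We prove Theorem 2 in Appendix A.5. Together with Theorem 1, it determines the exponent.

**Corollary 2** *Among patterns with at most $k$ goods, $k$ positive bids and $k$ negative bids, the worst-case size of a smallest linear formulation is $2^{k^{1/3+o(1)}}$.*

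The construction encodes a randomly signed sum of $K$ parity functions of $n$ binary prices. About $K/n^2$ of the terms involve any given pair of goods, and their signs largely cancel. So positive bids of weight about $\sqrt{K/n}$ on each pair make the bids valid. The total weight of these bids is about $n^{3/2}\sqrt K$, which is small compared with $K$ as soon as $K$ is somewhat larger than $n^3$. A formulation must then bound the random sum, and this takes size $2^{n^{1-o(1)}}$.

## 5 Conclusion

For valid bids, one linear program gives the aggregate value and all equilibrium prices of an SSPMA. It has polynomial size when each bidder submits a valid list with logarithmically many negative bids. In general it has size $m\,(n+k)^{O(k^{1/3})}$, and the exponent $1/3$ is optimal for formulations in the sense of Definition 1. Theorem 2 does not apply to programs whose matrix may depend on the weights, and we have not determined the best exponent for those.

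## References

Baldwin, E., Bichler, M., Fichtl, M., Klemperer, P.: Strong substitutes: structural properties, and a new algorithm for competitive equilibrium prices. Version of October 2021

Baldwin, E., Goldberg, P.W., Klemperer, P., Lock, E.: Solving strong-substitutes product-mix auctions. arXiv:1909.07313 (2019)

Bhatia, R.: Matrix Analysis. Springer (1997)

Bikhchandani, S., Mamer, J.W.: Competitive equilibrium in an exchange economy with indivisibilities. Journal of Economic Theory **74**(2), 385–413 (1997)

Black, A.E., Hertrich, C., Kober, S., Loho, G.: Two linear programs are better than one. arXiv:2610.15909 (2026)

Brown-Cohen, J., Raghavendra, P.: Extended formulation lower bounds for refuting random CSPs. arXiv:1911.02911 (2019)

Cheng, Y., Jiang, Z., Munagala, K., Wang, K.: Group fairness in committee selection. In: ACM Conference on Economics and Computation (2019)

Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578 (2026)

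Hertrich, C., Loho, G.: Neural networks and (virtual) extended formulations. arXiv:2411.03006 (2024)

Jiang, Z., Munagala, K., Wang, K.: Approximately stable committee selection. In: ACM Symposium on Theory of Computing (2020), arXiv:1910.14008

Klemperer, P.: The product-mix auction: a new auction design for differentiated goods. Journal of the European Economic Association **8**(2-3), 526–536 (2010)

Kothari, P.K., Lin, A.D.: Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300 (2026)

O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)

Paes Leme, R., Wong, S.C.-w.: Computing Walrasian equilibria: fast algorithms and structural properties. Mathematical Programming **179**(1), 343–384 (2020)

Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. Journal of Computer and System Sciences **43**(3), 441–466 (1991)

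## A Appendix: Proofs

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* There are finitely many bids and their values are integers. So it suffices to show $G_j(\mathbf h)\ge G_j(\mathbf h-\mathbf e^i)$ for $\mathbf h\in\mathbb Z^{n+1}$. Both sides vanish if $h_j<0$, so assume $h_j\ge0$.

If $i\ne j$, the difference is the weight of the bids with $\mathbf b^j\le\mathbf h$ and $b_i^j=h_i$. Let $\mathbf p$ be the price vector with $p_l-p_j=h_l$ for all $l\ne j$. The bids in question are those for which both $i$ and $j$ are best at $\mathbf p$, so (F1) applies.

Lowering a coordinate $i\neq j$ until no bid is counted now shows that $G_j\ge0$. This settles the case $i=j$, in which the difference is either $0$ or $G_j(\mathbf h)$. □

*Proof of Lemma 2.* By (2), every $\mathbf x\in P$ satisfies

$$\sum_{\mathbf b,j}(b_j-q_j)x_{\mathbf bj}=u_{\mathcal B}(\mathbf q)-\operatorname{Reg}(\mathbf x,\mathbf q).$$

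By (b), this is at most $u_{\mathcal B}(\mathbf q)$. If $\mathbf p$ is generic and close enough to $\mathbf q$, then each bid's best good at $\mathbf p$ is also best at $\mathbf q$. So the point given by (a) has zero regret, and the maximum over $P$ equals $u_{\mathcal B}(\mathbf q)$.

Fix the multipliers of the supply constraints at $\mathbf q$. By linear programming duality, the minimum of the dual objective over the remaining dual variables is attained and equals $\langle\mathbf q,\mathbf t\rangle+u_{\mathcal B}(\mathbf q)=L(\mathbf q)$. By (F2), the dual optimum is therefore $v_{\mathcal B}(\mathbf t)$, and $\mathbf q$ extends to an optimal dual solution exactly when it is an equilibrium price. Strong duality gives the primal value. □

### A.2 Proof of Theorem 1 for $P_1$, and of Corollary 1

*Size.* The $j$-th coordinate of $\mathbf z^j(J)$ is zero, and each of its other $n$ coordinates is attained by a member of $J$. So sets with $|J|\le n$ give all the constraints (3). The number of these sets is at most $\sum_{r\le n}\binom kr\le\min\{2^k,\binom{n+k}{k}\}$, and there are $n(n+1)$ pairs $(i,j)$.

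*Condition (a).* For the allocation described in (a), the left side of (3) equals

$$G_j(\mathbf z\wedge\mathbf p^j)-G_j\big((\mathbf z-\mathbf e^i)\wedge\mathbf p^j\big).$$

This is non-negative by Lemma 1. The other constraints clearly hold.

*Condition (b).* Since $\pi_{\mathbf b}(\mathbf q)-b_j+q_j=\max_i(b^j_i-q^j_i)\ge0$, we have

$$\operatorname{Reg}(\mathbf x,\mathbf q)=\sum_{j\in[n]_0}\int_0^\infty\ \sum_{\mathbf b:\ \mathbf b^j\not\le\mathbf q^j+\theta\mathbf 1}x_{\mathbf bj}\ d\theta .$$

Fix $j$ and $\theta\ge0$, and put $\mathbf r=\mathbf q^j+\theta\mathbf 1$. Partition the bids in the inner sum according to the least $i$ with $b^j_i>r_i$ and the value of $b^j_i$. Here $i\ne j$, because $r_j\ge0$.

Let $S$ be a part, with index $i$, and let $J=S\cap\mathcal B_-$. If $J$ is empty, all terms in $S$ are non-negative. Otherwise put $\mathbf z=\mathbf z^j(J)$. Then $z_l\le r_l$ for $l<i$, and $z_i$ is the common value of $b_i^j$ on $S$. So the set of bids in (3) contains $J$ and is contained in $S$. The remaining bids of $S$ are positive, and hence $\sum_{\mathbf b\in S}x_{\mathbf bj}\ge0$. This proves (b), and Lemma 2 gives exactness.

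For Corollary 1, let $P$ be the product of the polyhedra of the separate sets. Condition (a) holds in each factor. Regret is additive over the sets, so (b) holds too. □

### A.3 Proof of Lemma 3

We use induction on $\nu$, for all $D$ simultaneously. If $\nu\le D$, take $R=\emptyset$. Otherwise let $r=\lfloor6\nu/D\rfloor$.

Draw $r+1$ goods independently from an arbitrary distribution. By symmetry, a given bid strictly prefers the last good to all the others with probability at most $1/(r+1)$. The minimax theorem therefore gives a random non-empty set $R'$ of at most $r$ goods with the following property. For every good $i$, the expected number of bids strictly preferring $i$ to all of $R'$ is at most $\nu/(r+1)\le D/6$. This is the stable lottery of Cheng et al. (2019).

Let $\tau_{\mathbf b}$ be a median of $\max_{l\in R'}(b_l-q_l)$. A bid with $b_i-q_i>\tau_{\mathbf b}$ strictly prefers $i$ to all of $R'$ with probability at least $1/2$. So for each $i$ there are at most $D/3$ such bids.

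Each bid obtains surplus at least $\tau_{\mathbf b}$ from $R'$ with probability at least $1/2$. Fix an outcome $R'$ for which this happens for at least half of the bids. Among these bids, at most $D/3$ strictly prefer any given good to all of $R'$. Apply the induction hypothesis to the other bids, with $2D/3$ in place of $D$. It gives a set $R''$ of at most $18\nu/D$ goods. Then $R=R'\cup R''$ is as required. □

### A.4 Proof of Theorem 1 for $P_2$

By the definition of $\ell_i$, a good $i\neq j$ belongs to $E_{\mathbf bj}(\mathbf y)$ if and only if at most $d^2$ negative bids $\mathbf c$ satisfy

$$y_l\ge c_l-c_i+b_i-b_j\qquad\text{for all }l\in[n]_0.\tag{9}$$

We need two lemmas. The first removes the restriction to the grid.

**Lemma 4** *Every $\mathbf x\in P_2$ satisfies (7) and (8) for all sparse $\mathbf y,\mathbf y'$, and for all $\mathbf h$ that are sparse or equal to $\mathbf z^j(J)$ with $1\le|J|\le d$.*

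*Proof.* For $\xi\in[-\infty,\infty)$ put

$$\underline\xi=\max\{a\in\Theta\cup\{-\infty\}:a\le\xi\},\qquad\overline\xi=\min\{a\in\Theta\cup\{+\infty\}:a>\xi\}-1 .$$

For $\xi=+\infty$ put $\underline\xi=\overline\xi=+\infty$. For an integer $a$ we have

$$a\le\underline\xi\ \Longrightarrow\ a\le\xi\ \Longrightarrow\ a\le\overline\xi,$$

and the three statements are equivalent if $a\in\Theta$. Applied to each coordinate, either rounding turns a sparse vector into a grid vector. If $\mathbf b$ is negative, then the entries of $\mathbf b^j$ lie in $\Theta$. In particular, rounding down leaves $\mathbf z^j(J)$ unchanged.

The differences between the two sides of (7) and of (8) are, respectively,

$$\sum_{\mathbf b:\ \mathbf b^j\le\mathbf h,\ \mathbf b^j\not\le\mathbf y'}x_{\mathbf bjE_{\mathbf bj}(\mathbf y)}\qquad\text{and}\qquad\sum_{\mathbf b:\ \mathbf b^j\le\mathbf y}\big(x_{\mathbf bjE_{\mathbf bj}(\mathbf y)}-x_{\mathbf bj}\big).$$

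Round $\mathbf y$ and $\mathbf h$ by $\xi\mapsto\underline\xi$, and round $\mathbf y'$ by $\xi\mapsto\overline\xi$. The same negative bids appear in each sum, and by (9) they have the same menus. Positive bids can only leave the sums, and their menus can only grow. By (6), their terms are non-negative and do not increase when menus grow. So neither sum increases. The rounded sums are non-negative by the definition of $P_2$. □

**Lemma 5** *Let $\mathbf x\in P_2$ and $j\in[n]_0$. Suppose that at most $25d$ entries of $\mathbf y$ differ from $+\infty$, and that at most $d^2$ negative bids satisfy $\mathbf b^j\le\mathbf y$. Then $X_j(\mathbf y;\mathbf y)\ge X_j(\mathbf y;\mathbf r)$ for every $\mathbf r\in\mathbb R^{n+1}$ with $\mathbf r\le\mathbf y$.*

*Proof.* Start with $\mathbf h=\mathbf y$. While there is a good $i$ for which more than $d$ negative bids satisfy $\mathbf b^j\le\mathbf h$ and $b^j_i>r_i$, replace $h_i$ by $r_i$. Each step removes more than $d$ of the at most $d^2$ negative bids with $\mathbf b^j\le\mathbf h$, so there are fewer than $d$ steps. The final $\mathbf h$ is sparse and satisfies $\mathbf r\le\mathbf h\le\mathbf y$. By Lemma 4, $X_j(\mathbf y;\mathbf y)\ge X_j(\mathbf y;\mathbf h)$.

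The difference $X_j(\mathbf y;\mathbf h)-X_j(\mathbf y;\mathbf r)$ is a sum over the bids with $\mathbf b^j\le\mathbf h$ and $\mathbf b^j\not\le\mathbf r$. Let $S_i$ consist of those bids for which $i$ is the least index with $b_i^j>r_i$. Put $J=S_i\cap\mathcal B_-$. The stopping rule gives $|J|\le d$.

If $J$ is empty, the sum over $S_i$ is non-negative by (6). Otherwise let $\mathbf z=\mathbf z^j(J)$, and let $\mathbf y'$ have entry $r_i$ in position $i$ and $+\infty$ elsewhere. By Lemma 4, the sum over

$$S'=\{\mathbf b\in\mathcal B:\ \mathbf b^j\le\mathbf z,\ b_i^j>r_i\}$$

is $X_j(\mathbf y;\mathbf z)-X_j(\mathbf y;\mathbf z\wedge\mathbf y')\ge0$. We have $\mathbf z\le\mathbf h$, and $z_l\le r_l$ for $l<i$. So $J\subseteq S'\subseteq S_i$. The other bids of $S_i$ are positive, and so the sum over $S_i$ is again non-negative. □

We now bound the size of $P_2$ and verify the conditions of Lemma 2.

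*Size.* Since $|\Theta|\le k^2(n+1)^3$, there are $(n+k)^{O(d)}$ grid vectors. There are at most $(k+1)^d$ sets $J$. Hence there are $(n+k)^{O(d)}$ constraints (7) and (8), each with at most $2m$ terms.

Fix a bid $\mathbf b$. By (9), the menu $E_{\mathbf bj}(\mathbf y)$ depends only on $j$ and on how the entries of $\mathbf y$ compare with at most $k(n+1)^3$ numbers. So $\mathbf b$ has $(n+k)^{O(d)}$ menus. They can be listed by trying the sparse vectors whose entries are among those numbers and $\pm\infty$. This gives $m(n+k)^{O(d)}$ variables and constraints (5) and (6), and the same bound for the work of writing down the program.

*Condition (a).* Let $\mathbf p$ be generic. Put $x_{\mathbf bjE}=w(\mathbf b)$ if $j$ maximizes $b_i-p_i$ over $i\in E$, and $x_{\mathbf bjE}=0$ otherwise. Then (5) and (6) hold.

Good $j$ is the maximizer in $E_{\mathbf bj}(\mathbf y)$ exactly when every $i$ satisfies $b_i^j\le\ell_i(\mathbf y)$ or $b_i^j\le p_i^j$. Therefore

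$$X_j(\mathbf y;\mathbf h)=G_j\big(\mathbf h\wedge(\boldsymbol\ell(\mathbf y)\vee\mathbf p^j)\big).$$

All entries of $\boldsymbol\ell(\mathbf o)$ are $-\infty$, so Lemma 1 gives both (7) and (8).

*Condition (b).* Fix $\mathbf x\in P_2$ and $\mathbf q$. Apply Lemma 3 to the negative bids with $D=d^2$, and add good $0$ to the resulting set $R$. As $k\le d^3$, we have $1\le|R|\le25d$.

Let $y_i=q_i$ for $i\in R$ and $y_i=+\infty$ otherwise, and write $\boldsymbol\ell=\boldsymbol\ell(\mathbf y)$. The number (4) exceeds $q_i$ exactly when $\mathbf c$ strictly prefers $i$ to all of $R$. This happens for at most $d^2$ negative bids, so

$$\boldsymbol\ell\le\mathbf q\le\mathbf y.$$

For real $s$ write $\mathbf y(s)=\mathbf y-s\mathbf 1$ and $\mathbf q(s)=\mathbf q-s\mathbf 1$. Note that $\boldsymbol\ell(\mathbf y(s))=\boldsymbol\ell-s\mathbf 1$.

For a bid $\mathbf b$ and a real number $\theta$, define the sets

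$$A=\{i:b_i-y_i>\theta\}\ \subseteq\ S=\{i:b_i-q_i>\theta\}\ \subseteq\ E=\{i:b_i-\ell_i>\theta\}.$$

If $j\in E$ and $s=b_j-\theta$, then $E=E_{\mathbf bj}(\mathbf y(s))$. In particular, $E$ is a menu of $\mathbf b$ whenever it is non-empty. With square brackets denoting indicators, we claim that

$$\begin{aligned}[S\ne\emptyset]\sum_{j\notin S}x_{\mathbf bj}={}&[A\ne\emptyset]\sum_{j\notin S}x_{\mathbf bj}+[A=\emptyset]\sum_{j\in S}(x_{\mathbf bjE}-x_{\mathbf bj})\\&+\big([A=\emptyset]-[S=\emptyset]\big)\sum_{j\in E\setminus S}x_{\mathbf bjE}.\end{aligned}\tag{10}$$

This is immediate if $S=\emptyset$ or $A\ne\emptyset$. In the remaining case, (5) shows that both sides equal $w(\mathbf b)-\sum_{j\in S}x_{\mathbf bj}$.

The conditions $S\neq\emptyset$ and $j\notin S$ together say that $b_j-q_j\le\theta<\pi_{\mathbf b}(\mathbf q)$. So integrating the left side of (10) over $\theta$ and summing over $\mathbf b$ gives $\operatorname{Reg}(\mathbf x,\mathbf q)$.

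Because $R\neq\emptyset$, each summand on the right is a step function of $\theta$ with bounded support. We may therefore integrate the summands separately. In the summand for good $j$, substitute $s=b_j-\theta$. Then

$$\begin{aligned}j\in S&\iff s>q_j,&\qquad A=\emptyset&\iff\mathbf b^j\le\mathbf y(s),\\ j\in E&\iff s>\ell_j,&\qquad S=\emptyset&\iff\mathbf b^j\le\mathbf q(s).\end{aligned}$$

Write $\boldsymbol\infty$ for the vector with all entries $+\infty$. Summing over the bids, we obtain

$$\begin{aligned}\operatorname{Reg}(\mathbf x,\mathbf q)=\sum_{j\in[n]_0}\bigg(&\int_{-\infty}^{q_j}\big(X_j(\mathbf o;\boldsymbol\infty)-X_j(\mathbf o;\mathbf y(s))\big)\,ds\\&+\int_{q_j}^{\infty}\big(X_j(\mathbf y(s);\mathbf y(s))-X_j(\mathbf o;\mathbf y(s))\big)\,ds\\&+\int_{\ell_j}^{q_j}\big(X_j(\mathbf y(s);\mathbf y(s))-X_j(\mathbf y(s);\mathbf q(s))\big)\,ds\bigg).\end{aligned}$$

The first two integrands are non-negative by (7) and (8), as extended in Lemma 4.

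For the third, a negative bid $\mathbf c$ satisfies $\mathbf c^j\le\mathbf y(s)$ exactly when $\min_l(y_l+c_j-c_l)\ge s$. For $s>\ell_j$ there are at most $d^2$ such bids. So Lemma 5, applied to $\mathbf y(s)$ and $\mathbf r=\mathbf q(s)$, shows that the third integrand is non-negative.

This proves (b), and Lemma 2 gives exactness. The statements about coefficients and right-hand sides can be read off from (2), (3) and (5)–(8). □

### A.5 Proof of Theorem 2

We begin with a lemma about functions on $\{\pm1\}^K$. Norms and expectations refer to the uniform measure. We write $a^{=j}$ and $a^{\le j}$ for the parts of the multilinear expansion of $a$ of degree $j$ and of degree at most $j$. The noise operator is $N_\eta a=\sum_j\eta^ja^{=j}$.

We use the following standard facts.

- A polynomial $a$ of degree at most $j$ satisfies $\|a\|_4\le3^{j/2}\|a\|_2$ (O'Donnell, 2014, Chapter 9). The triangle inequality in $L^2$, applied to the sum of the squared coordinates, extends this to polynomials with values in a Euclidean space.
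- Let $0<\alpha\le1$. On positive semidefinite (PSD) matrices, $X\preceq Z$ implies $X^\alpha\preceq Z^\alpha$. Also $(X^\alpha)_{11}\preceq(X_{11})^\alpha$, where the subscript denotes the upper left block (Bhatia, 1997, Chapter V).

**Lemma 6** *Let $K\ge8$ and $\eta=1/(6\sqrt{\ln K})$. For every $a:\{\pm1\}^K\to[0,1]$ and every integer $r\ge0$, there is a non-negative function $Q$ of degree at most $2r$ with $\|N_\eta a-Q\|_2\le4\cdot2^{-r}$.*

*Proof.* Put $\gamma=6\eta$ and $\rho=1/(1-\gamma^2)$. Then $1<\rho\le2$ and $\rho\gamma^2=\rho-1$.

*Step 1: a trace inequality.* For PSD matrices $X$ and $Z$,

$$\operatorname{tr}Z^\rho\ge\operatorname{tr}X^\rho+\rho\operatorname{tr}\big(X^{\rho-1}(Z-X)\big)+(\rho-1)\operatorname{tr}\big(X^{\rho-1}(Z^{1/2}-X^{1/2})^2\big).\tag{11}$$

To see this, expand the square. By cyclicity, every term is the trace of a power of $X$ times a power of $Z$. Such a trace is a sum over pairs of eigenvalues, weighted by the squared inner products of the eigenvectors. So it suffices to check (11) for scalars. The case $X=0$ is trivial, and by homogeneity we may otherwise take $X=1$ and $Z=\xi^2$ with $\xi\ge0$. The difference of the two sides is then

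$$\xi\big(\xi^{2\rho-1}-1-(2\rho-1)(\xi-1)\big),$$

which is non-negative by Bernoulli's inequality.

*Step 2: one variable.* Given PSD matrices $M_+$ and $M_-$ of the same order, put

$$A=\tfrac12(M_+^{1/2}+M_-^{1/2}),\qquad B=\tfrac12(M_+^{1/2}-M_-^{1/2}),\qquad\bar M=\tfrac12(M_++M_-)=A^2+B^2.$$

Let $M=YY^{\mathsf T}$, where

$$Y=\begin{pmatrix}A&\sqrt{1-\eta^2}\,B\\ \gamma B&0\end{pmatrix}.$$

For $\sigma=\pm1$, direct multiplication gives

$$\begin{pmatrix}I&\frac\sigma6I\end{pmatrix}M\begin{pmatrix}I&\frac\sigma6I\end{pmatrix}^{\mathsf T}=\bar M+\eta\sigma(AB+BA)=\frac{1+\eta\sigma}2M_++\frac{1-\eta\sigma}2M_-.\tag{12}$$

We claim that

$$\operatorname{tr}M^\rho\le\tfrac12\big(\operatorname{tr}M_+^\rho+\operatorname{tr}M_-^\rho\big).\tag{13}$$

Let $Y_1$ be the first block row of $Y$. Put $X=Y^{\mathsf T}Y$ and $Z=Y_1^{\mathsf T}Y_1$, so that $X-Z=\gamma^2\operatorname{diag}(B^2,0)$ and $\operatorname{tr}X^\rho=\operatorname{tr}M^\rho$. Since $Y_1Y_1^{\mathsf T}\preceq\bar M$, we have $\operatorname{tr}Z^\rho\le\operatorname{tr}\bar M^\rho$. Also

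$$(X^{\rho-1})_{11}\preceq(A^2+\gamma^2B^2)^{\rho-1}\preceq\bar M^{\rho-1}.$$

So (11), without its last term, gives

$$\operatorname{tr}M^\rho\le\operatorname{tr}\bar M^\rho+(\rho-1)\operatorname{tr}(\bar M^{\rho-1}B^2).$$

Next apply (11) with $X=\bar M$ and $Z=M_\pm$, and average. The linear terms cancel, and

$$\tfrac12\sum_\pm(M_\pm^{1/2}-\bar M^{1/2})^2=(A-\bar M^{1/2})^2+B^2\succeq B^2.$$

Hence the right side of (13) is at least $\operatorname{tr}\bar M^\rho+(\rho-1)\operatorname{tr}(\bar M^{\rho-1}B^2)$. This proves (13).

*Step 3: all variables.* For $U\subseteq[K]$ put $\phi_U(\boldsymbol\sigma)=6^{-|U|}\prod_{e\in U}\sigma_e$. There is a PSD matrix $M$, indexed by the subsets of $[K]$, with

$$N_\eta a(\boldsymbol\sigma)=\phi(\boldsymbol\sigma)^{\mathsf T}M\phi(\boldsymbol\sigma),\qquad\operatorname{tr}M^\rho\le\mathbb E\,a^\rho\le1.$$

This follows by induction on the number of variables, with $\eta$ and $\rho$ held fixed. With no variables, take $M=(a)$. For the inductive step, let $M_\pm$ be the matrices for the two restrictions of the last variable, and use (12) and (13).

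*Step 4: truncation.* Let $F=M^{1/2}\phi$, so that $N_\eta a=|F|^2$. We have $\sum_UM_{UU}^\rho\le\operatorname{tr}M^\rho\le1$ and $1-1/\rho=1/\ln K$. So Hölder's inequality gives

$$\|F^{=j}\|_2^2=36^{-j}\sum_{|U|=j}M_{UU}\le36^{-j}K^{j/\ln K}\le12^{-j}.$$

Therefore $\|F^{=j}\|_4\le2^{-j}$. Take $Q=|F^{\le r}|^2$. Then

$$\|N_\eta a-Q\|_2\le\|F-F^{\le r}\|_4\,\|F+F^{\le r}\|_4\le2^{-r}\cdot4 .\qquad\square$$

We now construct the pattern. Let $n$ be large, and put

$$K=\lceil n^3\ln^3n\rceil,\qquad g=2\big\lceil\sqrt{\log_2n}\,\big\rceil,\qquad r=\Big\lfloor\frac n{4g(2K)^{2/g}}\Big\rfloor .$$

Then $r=n\,2^{-\Theta(\sqrt{\log n})}$. In particular $r\log K=o(n)$.

Choose $T_1,\dots,T_K\subseteq[n]$ independently, each as the symmetric difference of $g$ independent uniformly random singletons. Consider $j$ of these sets, where $1\le j\le4r$. Their symmetric difference is empty only if the $jg$ singletons can be matched in equal pairs. This has probability at most $(jg/n)^{jg/2}\le(2K)^{-j}$. Since $\sum_{j=1}^{4r}K^j(2K)^{-j}<1$, we can fix the sets so that this never happens.

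For $\mathbf z\in\{0,1\}^n$ and $e\in[K]$, put $\chi_e(\mathbf z)=\prod_{i\in T_e}(1-2z_i)$. Any product of between $1$ and $4r$ distinct $\chi_e$ has mean zero. Therefore

$$\mathbb E_{\mathbf z}\,a(\chi(\mathbf z))^2=\|a\|_2^2\qquad\text{for every }a:\{\pm1\}^K\to\mathbb R\text{ of degree at most }2r.\tag{14}$$

Let $\mathcal T$ consist of the subsets of $[n]$ that have at most two elements or lie in some $T_e$. Then

$$|\mathcal T|\le K2^g+n^2+1=n^3\,2^{O(\sqrt{\log n})}.\tag{15}$$

For each $T\in\mathcal T$, the pattern has one positive and one negative bid, both with value $1$ on $T$ and $0$ elsewhere. Let $\omega_T$ be the sum of their two weights. It can be any integer. Put

$$\Psi(\mathbf z)=\sum_{T\in\mathcal T}\omega_T\prod_{i\in T}z_i .$$

Then $W=\Psi(\mathbf 1)$, and the Lyapunov function satisfies

$$L(\mathbf z)=W-\Psi(\mathbf z)+\langle\mathbf z,\mathbf t\rangle\qquad\text{for }\mathbf z\in\{0,1\}^n.$$

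**Lemma 7** *This pattern has the following properties.*

1. *If $\Psi$ and all its derivatives $\partial_i\Psi$ and $\partial_i\partial_j\Psi$, $i\ne j$, are non-negative on $\{0,1\}^n$, then the bids are valid.*
2. *For every input, $v_{\mathcal B}(\mathbf t)=\min_{\mathbf z\in\{0,1\}^n}L(\mathbf z)$.*
3. *Let $(A,\mathbf f,\beta)$ be a linear formulation. For each $\mathbf z\in\{0,1\}^n$ there is a vector $\boldsymbol\lambda^{\mathbf z}\ge\mathbf 0$ such that $A^{\mathsf T}\boldsymbol\lambda^{\mathbf z}=\mathbf f$ and $\langle\boldsymbol\lambda^{\mathbf z},\beta(\mathbf w,\mathbf t)\rangle=L(\mathbf z)$ for all $(\mathbf w,\mathbf t)$.*

*Proof.* 1. Fix $\mathbf p$ and distinct $i,j\in[n]_0$. Consider the sets $T$ with a given intersection $I=T\cap\{i,j\}$. This fixes $b_i$ and $b_j$. For any other good $l$, the condition $b_l-p_l\le b_i-p_i$ holds always, never, or exactly when $l\notin T$. So either none of these bids has both $i$ and $j$ as best goods, or those that do are given by $I\subseteq T\subseteq U$ for some $U$. Their total weight is then the derivative of $\Psi$ in the variables of $I$, evaluated at the indicator vector of $U$. It is non-negative, and (F1) applies.

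2. Put $t_0=W-\sum_{i\in[n]}t_i\ge0$, allow $p_0$ to vary, and add $t_0p_0$ to $L$. The resulting function is unchanged when a multiple of $\mathbf 1$ is added to $\mathbf p$. Shift a minimizer so that its least entry is $0$. At any such vector, the surplus of the bids for $T$ is $\max\big(\{0\}\cup\{1-p_i:i\in T\}\big)$.

Replace $p_0$ by $0$ and every other $p_i$ by $\min\{p_i,1\}$. This changes no surplus and does not increase $\sum_it_ip_i$. So $L$ has a minimizer $\mathbf p\in[0,1]^n$. For $\theta$ uniform in $[0,1]$, let $z_i=1$ if $p_i>\theta$ and $z_i=0$ otherwise. Then $\mathbb E\,L(\mathbf z)=L(\mathbf p)$, so some $\mathbf z$ is a minimizer too.

3. Let $M$ be a large even integer. Give every negative bid weight $-M$. Choose the positive weights so that $\omega_\emptyset=(n+1)^2M$, $\omega_T=M$ for $|T|\in\{1,2\}$, and $\omega_T=0$ otherwise. Put $t_i=M/2$ if $z_i=1$, and $t_i=(n+1)M$ if $z_i=0$.

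Raising one coordinate from $0$ to $1$ increases $\Psi$ by between $M$ and $nM$. So $\mathbf z$ is the unique minimizer of $L$ on $\{0,1\}^n$. The sign conditions, the conditions of part 1 and the inequalities defining $\Delta_W$ also hold strictly. All these conditions are homogeneous linear inequalities in $(\mathbf w,\mathbf t)$. For large $M$ they therefore persist when one coordinate of $(\mathbf w,\mathbf t)$ changes by $\pm1$. By part 2, $v_{\mathcal B}(\mathbf t)=L(\mathbf z)$ at our input and at all these neighbors.

Let $\boldsymbol\lambda^{\mathbf z}$ be an optimal dual solution at our input. The function $\langle\boldsymbol\lambda^{\mathbf z},\beta(\mathbf w,\mathbf t)\rangle-L(\mathbf z)$ is affine in $(\mathbf w,\mathbf t)$. It vanishes at our input, and by weak duality it is non-negative at all the neighbors. So it is identically zero. □

*Proof of Theorem 2.* Suppose that the pattern has a linear formulation of size $Z$. Let $\eta=1/(6\sqrt{\ln K})$.

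*Step 1: a family of inputs.* For $\boldsymbol\sigma\in\{\pm1\}^K$ put $H_{\boldsymbol\sigma}=\sum_e\sigma_e\chi_e$. Let $\kappa_{ij}$ be the number of sets $T_e$ that contain both $i$ and $j$, and put

$$\Lambda_{ij}=4\big\lceil3\sqrt{n\kappa_{ij}}\,\big\rceil,\qquad\Lambda(\mathbf z)=\sum_{i<j}\Lambda_{ij}z_iz_j .$$

Call $\boldsymbol\sigma$ *good* if, throughout $\{0,1\}^n$, we have $|H_{\boldsymbol\sigma}|\le3\sqrt{nK}$ and $|\partial_i\partial_jH_{\boldsymbol\sigma}|\le\Lambda_{ij}$ for all $i<j$.

For fixed $\mathbf z$ and random $\boldsymbol\sigma$, the value $H_{\boldsymbol\sigma}(\mathbf z)$ is a sum of $K$ independent signs, and $\partial_i\partial_jH_{\boldsymbol\sigma}(\mathbf z)$ is $4$ times a sum of $\kappa_{ij}$ independent signs. By Hoeffding's inequality, each condition fails at $\mathbf z$ with probability at most $2\exp(-9n/2)$. So the fraction of vectors that are not good is at most $n^22^n\exp(-9n/2)\le4^{-n}$.

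For good $\boldsymbol\sigma$, choose the weights and supply so that

$$\Psi=H_{\boldsymbol\sigma}+\Lambda+2K\Big(1+\sum_iz_i\Big),\qquad t_i=2K\ \ \text{for all }i\in[n].$$

On $\{0,1\}^n$ we have $|H_{\boldsymbol\sigma}|\le K$ and $|\partial_iH_{\boldsymbol\sigma}|\le2K$. So the bids are valid by Lemma 7(1), and $W\ge2Kn$. Thus we have an input, and for it

$$L(\mathbf z)=W-2K-H_{\boldsymbol\sigma}(\mathbf z)-\Lambda(\mathbf z).$$

*Step 2: a non-negative factorization.* Put $\Gamma=3\sqrt{nK}+\sum_{i<j}\Lambda_{ij}$. Since $\sum_{i<j}\kappa_{ij}\le g^2K$, the Cauchy–Schwarz inequality gives

$$\Gamma=O\big(gn^{3/2}\sqrt K\big)=O(K/\ln n).$$

So $\Gamma\le\eta K/2$ for large $n$.

Let $\boldsymbol\sigma$ be good, and let $\mathbf x^{\boldsymbol\sigma}$ be an optimal solution for its input $(\mathbf w,\mathbf t)$. By parts 2 and 3 of Lemma 7,

$$\max_{\{0,1\}^n}(H_{\boldsymbol\sigma}+\Lambda)-H_{\boldsymbol\sigma}(\mathbf z)-\Lambda(\mathbf z)=L(\mathbf z)-v_{\mathcal B}(\mathbf t)=\big\langle\boldsymbol\lambda^{\mathbf z},\ \beta(\mathbf w,\mathbf t)-A\mathbf x^{\boldsymbol\sigma}\big\rangle .$$

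The right side is the inner product of two non-negative vectors of length $Z$. One depends only on $\mathbf z$, and the other only on $\boldsymbol\sigma$. Add the non-negative terms $\Gamma-\max(H_{\boldsymbol\sigma}+\Lambda)$ and $\Lambda(\mathbf z)$ to both sides. This gives non-negative functions $a_\alpha$ and $\mu_\alpha$ such that, for all good $\boldsymbol\sigma$ and all $\mathbf z$,

$$\Gamma-H_{\boldsymbol\sigma}(\mathbf z)=\sum_{\alpha=1}^{Z+2}a_\alpha(\boldsymbol\sigma)\mu_\alpha(\mathbf z).$$

Discard the terms in which $a_\alpha$ is identically zero, and rescale the others so that $\max a_\alpha=1$. Then $\mu_\alpha\le2K$. Extend each $a_\alpha$ by zero to all of $\{\pm1\}^K$. For all $\boldsymbol\sigma$ and $\mathbf z$ we now have

$$\Gamma-H_{\boldsymbol\sigma}(\mathbf z)=\sum_\alpha a_\alpha(\boldsymbol\sigma)\mu_\alpha(\mathbf z)+\varepsilon(\boldsymbol\sigma,\mathbf z),\tag{16}$$

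where $|\varepsilon|\le2K$, and $\varepsilon$ vanishes when $\boldsymbol\sigma$ is good.

*Step 3: a separating functional.* For a function $F(\boldsymbol\sigma,\mathbf z)$, define

$$\Phi(F)=\mathbb E_{\mathbf z}\Big[\big(N_\eta F(\cdot,\mathbf z)\big)^{\le2r}\big(\chi(\mathbf z)\big)\Big].$$

This is linear in $F$. On the left side of (16), its value is $\Gamma-\eta K\le-\eta K/2$.

For each $\mathbf z$ we have $\|\varepsilon(\cdot,\mathbf z)\|_2\le2K\,2^{-n}$. There are at most $(K+1)^{2r}$ monomials of degree at most $2r$, and $r\log K=o(n)$. So, for large $n$, the Cauchy–Schwarz inequality gives

$$|\Phi(\varepsilon)|\le2K\,2^{-n}(K+1)^r\le\eta K/4 .$$

Let $Q_\alpha$ be the function that Lemma 6 provides for $a_\alpha$. The function $(N_\eta a_\alpha)^{\le2r}-Q_\alpha$ is the orthogonal projection of $N_\eta a_\alpha-Q_\alpha$ onto the functions of degree at most $2r$. So its norm is at most $4\cdot2^{-r}$. By (14), the same bound holds after composing it with $\chi$. Since $Q_\alpha\ge0$ and $0\le\mu_\alpha\le2K$, it follows that

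$$\Phi(a_\alpha\mu_\alpha)\ge-8K\,2^{-r}.$$

Applying $\Phi$ to (16) therefore gives $-\eta K/2\ge-8K(Z+2)2^{-r}-\eta K/4$, that is,

$$Z+2\ge\eta\,2^r/32.\tag{17}$$

*Step 4: the choice of $n$.* Given a large $k$, take $n=\lfloor k^{1/3}2^{-C_1\sqrt{\log k}}\rfloor$ for a sufficiently large constant $C_1$. By (15), $|\mathcal T|\le k$, so the pattern has at most $k$ bids of each sign. Moreover $r=k^{1/3}2^{-O(\sqrt{\log k})}$, and the theorem follows from (17). □
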